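# The Value of Memory for Minimax Regret in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In an acyclic Uncertain Markov Decision Process (UMDP) with independent uncertainties, nothing the agent observes restricts the parameters it will meet later. We ask how much memory can nevertheless reduce its maximum regret. Suppose there are $N$ decision states, and at most $D$ of them on any path. We prove that the best stationary policy can be worse than the best history-dependent policy by a factor of $N^{1-2^{-D}}/32$, and is never worse by more than $O(N^{1-2^{-D}}\sqrt{\log N})$. The worst-case factor is $(1-o(1))\sqrt N$ for $D=1$, and $\Theta(N)$ once $D\ge\log_2\log_2N$. We also analyse the minimax value iteration of Rigter, Lacerda and Hawes, whose exactness claim for independent uncertainties was withdrawn. With stochastic options of any length, its approximation factor is exactly $N$, and no backward induction rule has a better one.

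## Introduction

A UMDP describes a planning problem by a set of possible MDPs. The regret of a policy in one of them is its expected cost minus the optimal expected cost. A minimax regret policy makes the largest of these differences as small as possible.

As an example, take a treatment protocol with several stages, where the response to each treatment in each condition and stage is estimated separately. The uncertainties are then independent, and no parameter is used twice. The patient's record rules out nothing about later stages. It is natural to expect that a stationary policy, which looks only at the current condition and stage, is good enough. For worst-case expected cost this is true (Iyengar 2005; Nilim and El Ghaoui 2005).

Rigter, Lacerda and Hawes (2021) brought dynamic programming to minimax regret. They derived a Bellman equation for regret, applied minimax value iteration (VI) to it, and added limited memory through $n$-step options. They claimed that the method is exact for independent uncertainties, which would have implied that stationary policies suffice. Their corrigendum withdraws the claim and calls the method approximate, but does not give an approximation factor.

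The loss could come from this particular recursion, from backward induction in general, or from the absence of memory. In this work, we measure all three for acyclic UMDPs with independent uncertainties. Our contributions are:

- A proof that minimax VI is an $N$-approximation against all history-dependent stochastic policies.
- A proof that neither longer options nor any other backward induction rule improves this factor.
- Bounds that determine the exponent of the loss of the best stationary policy at every decision depth $D$. The exponents are $1/2,\ 3/4,\ 7/8,\dots$

The last is our main result. It implies that at large depth, even unlimited computation over stationary policies improves the worst-case factor of minimax VI by at most a constant.

## Related Work

Minimax regret was studied for uncertain rewards by Xu and Mannor (2009), and for uncertain transitions by Ahmed et al. (2013). Petrik, Chow and Ghavamzadeh (2016) and Engelen et al. (2026) prove computational hardness of regret problems under independent uncertainties. Lutz et al. (2026) give an exact search algorithm. The last two works optimise over stationary policies. Our bounds measure the cost of that restriction for a single policy.

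Minimax regret is known to be dynamically inconsistent (Halpern and Leung 2015). Beukman et al. (2024) give an example in which locally minimax choices are globally poor. For budgeted uncertainty, which is dependent, Wu, Demeulemeester and Matuschke (2024) note that memory can improve worst-case reward by more than any constant factor. We know of no earlier bounds on the value of memory for regret under independent uncertainties.

Several of our ideas have precedents elsewhere. The counting argument for Proposition 2 follows lower bounds for task-independent scheduling (Christodoulou, Koutsoupias and Kovács 2010). The case $D=1$ is analogous to oblivious routing in directed graphs, where square-root bounds also appear (Azar et al. 2003; Hajiaghayi et al. 2007). Our upper bound starts from the conditional action distributions of Derman and Strauch (1966). It combines them using a finite form of Nikishin's factorisation theorem (Nikishin 1970; Pisier 1986) and the product-maximising weights of Eisenberg and Gale (1959). We prove the versions that we need.

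## Preliminaries

**Definition 1.** A UMDP has a finite state set $S$, an initial state $s_0$, absorbing zero-cost goal states, finite action sets $A(s)$, and a finite set of samples $\xi$. Each sample $q\in\xi$ specifies expected costs $\bar C_q(s,a)$ and transition distributions $T_q(s,a,\cdot)$.

**Definition 2.** A UMDP is *independent* if $\xi$ is the Cartesian product, over state-action pairs, of sets of possible parameters $(\bar C(s,a),T(s,a,\cdot))$. Its graph has an edge from a non-goal state $s$ to $s'$ whenever some $T_q(s,a,s')$ is positive. The UMDP is *acyclic* if this graph is acyclic. The states *below* $s$ are those reachable from $s$, including $s$.

Finite-horizon problems are acyclic when the time step is part of the state. Unless stated otherwise, all UMDPs in this paper are acyclic and independent.

**Definition 3.** A *decision state* is a non-goal state with at least two actions. The *depth* of a UMDP is the largest number of decision states on a path in its graph.

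Throughout, $N$ bounds the number of decision states and $D$ bounds the depth.

A policy maps histories of states and actions to action distributions. It is *stationary* if it uses only the current state, so stationary policies may be stochastic. Let $V_q(s,\pi)$ be the expected total cost of $\pi$ from $s$ in sample $q$, and let $V_q^*(s)$ be its minimum over $\pi$. Define

$$reg_q(s,\pi)=V_q(s,\pi)-V_q^*(s),\qquad R(\pi)=\max_{q\in\xi}reg_q(s_0,\pi).$$

Let $R^*$ be the minimum of $R$ over all policies, and $R^{st}$ its minimum over stationary policies. Both exist by compactness.

**Problem 1.** Find the least $\Gamma(N,D)$ such that $R^{st}\le\Gamma(N,D)\,R^*$ in every UMDP with at most $N$ decision states and depth at most $D$.

### Regret Bellman Equation

Following Rigter, Lacerda and Hawes, let

$$Q^{gap}_q(s,a)=\bar C_q(s,a)+\sum_{s'}T_q(s,a,s')V_q^*(s')-V_q^*(s).$$

The gap is nonnegative, vanishes outside decision states, and depends only on the parameters below $s$. Telescoping along a trajectory from $s$ gives, for every policy,

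$$reg_q(s,\pi)=\mathbb E^{\pi}_q\sum_tQ^{gap}_q(s_t,a_t).\tag{1}$$

For stationary $\pi$, this is their regret Bellman equation,

$$reg_q(s,\pi)=\sum_a\pi(s,a)\Big[Q_q^{gap}(s,a)+\sum_{s'}T_q(s,a,s')\,reg_q(s',\pi)\Big].\tag{2}$$

An *$n$-step option* is a policy that runs for $n$ steps, or until a goal is reached. An *$n$-step option policy* repeatedly selects an option as a function of the current state. Minimax VI sets $U_n=0$ at goals and computes

$$U_n(s)=\min_o\max_{q\in\xi}\ \mathbb E_q^o\Big[\sum_{t<n}Q_q^{gap}(s_t,a_t)+U_n(s_n)\Big],\tag{3}$$

where the trajectory starts at $s$. We write $\hat\pi_n$ for a policy that selects minimising options. Options are stochastic unless stated otherwise. Our results hold whether they use the full history since their start, or only the state and elapsed time.

## A Guarantee for Minimax Value Iteration

We begin by bounding the loss of minimax VI. Complete proofs of all propositions are in the appendices.

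**Proposition 1.** *For every $n\ge1$,*

$$R(\hat\pi_n)\le U_n(s_0)\le N R^*.$$

*With deterministic options, the same holds with $N$ replaced by the total number of actions at decision states.*

*Proof sketch:* The adversary in Eq. 3 may use incompatible samples at different states. However, its gain at any one decision state can be realised by a random choice of a single sample. Independence lets us combine the parameters that lead to the state with those that create its gap. Each decision state therefore contributes at most $R^*$. ∎

Next we ask whether a different recursion could do better.

**Definition 4.** A *backward rule* assigns to each state an action distribution that depends only on the part of the UMDP below that state.

With local tie-breaking, this covers one-step minimax VI, robust dynamic programming, and planning in the averaged MDP. It places no limit on computation.

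**Proposition 2.** *For every backward rule, $N\ge1$ and $0<\varepsilon<1$, there is a UMDP of depth one with $N$ decision states on which the rule's policy $\pi$ satisfies*

$$R(\pi)\ge(N-\varepsilon)R^{st}>0.$$

*The same holds for $\hat\pi_n$, for every $n$.*

*Proof sketch:* We build states at which each action is penalised in a different scenario. By counting, we find $N$ such states that share only one scenario, and at which the rule gives the corresponding action at least its share of probability. From a uniform start over these states, the penalties in the shared scenario add up. The other penalties do not. ∎

Since $R^{st}\ge R^*$, the approximation factor of minimax VI is exactly $N$, and this is optimal among backward rules.

## The Value of Memory

We now turn to Problem 1, where the stationary policy may be chosen with knowledge of the whole UMDP.

### Lower Bound

Consider an action that is costly in one particular scenario. If its state was reached as one of many alternatives, the risk is cheap, because the adversary can exploit only one of them. If its state was singled out, the risk is expensive. The history tells the agent which case applies, although it reveals nothing about future parameters.

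**Proposition 3.** *For all $N\ge2$ and $D\ge1$, there is a UMDP with at most $N$ decision states, depth at most $D$, $O(N)$ states in total, known costs, and at most two actions per state, with the following property. Some deterministic policy $\sigma$, which remembers only the previous state, satisfies*

$$R^{st}\ge\tfrac1{32}N^{1-2^{-D}}R(\sigma)>0.$$

*For any $n$, after adding fewer than $nD$ states, the same lower bound holds for every $n$-step option policy.*

*Proof sketch:* Suppose memory gains a factor $\rho$ in a given UMDP. We put a level of $m$ decision states in front of it. Each can take a risk of its own or pass to the old UMDP. The adversary either singles out one state or spreads the agent over all of them. With suitable probabilities, the new factor is $\frac12\sqrt{m\rho}$. We iterate this construction. ∎

### Upper Bound

The next result shows that these exponents are the worst possible. The bound does not depend on the numbers of samples, actions or non-decision states.

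**Proposition 4.** *There is an absolute constant $c$ such that, for all $N\ge2$ and $D\ge1$,*

$$\Gamma(N,D)\le\min\Big\{N,\ c\,N^{1-2^{-D}}\sqrt{\log N}\Big\}.$$

*Moreover, $\Gamma(N,1)\le\sqrt N$.*

*Proof sketch:* An optimal history-dependent policy induces a conditional action distribution at each state in each sample. We average these over samples, with weights that vary between states. We work backwards through the levels of decision states. After $j$ levels, the regret vectors of all samples lie in one weighted $\ell_{2^j}$ unit ball. Treating another level doubles the exponent and costs a factor of about $N^{2^{-(j+1)}}$. These factors multiply to $N^{1/2+1/4+\dots+2^{-D}}$. ∎

If $D\ge\log_2\log_2N$, then $N^{1-2^{-D}}\ge N/2$, and Propositions 3 and 4 give

$$N/64\le\Gamma(N,D)\le N.$$

At depth one we can also identify the leading constant.

**Proposition 5.** $\Gamma(N,1)=(1-o(1))\sqrt N$ *as* $N\to\infty$.

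*Proof sketch:* For the lower bound, take the lines of a projective plane as decision states and its points as scenarios. ∎

### Discussion

**All initial states.** Bellman's principle of optimality supplies one policy that is optimal from every state. For minimax regret, $\Gamma$ is the factor by which this principle fails. Write $R(s,\pi)$ and $R^*(s)$ for the quantities with initial state $s$. Then a single stationary policy satisfies $R(s,\pi)\le\Gamma(N,D)R^*(s)$ for all $s$.

To see this, fix $\eta>0$ and add an initial state with one zero-cost action. For each non-goal $s$, allow it to move to $s$ with probability $\eta/(R^*(s)+\eta)$, and otherwise to a goal. A policy that remembers $s$ has maximum regret at most $\eta$. Hence some stationary $\pi$ has $R(s,\pi)\le\Gamma(N,D)(R^*(s)+\eta)$ for all $s$. Let $\eta\to0$ and use compactness.

**Cycles.** Without acyclicity the agent can learn, and no bound in terms of $N$ holds. Let one decision state be revisited with probability $1-\delta$ after each choice. One action costs 1. The other passes through a state of cost 0 or a state of cost 2, as fixed by the sample. Trying the second action once gives regret at most 1. Every stationary policy has maximum regret at least $1/(2\delta)$.

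**Complexity.** Eq. 3 maximises over $\xi$, which can be exponentially larger than its description as a product. Proposition 1 is therefore consistent with the known hardness results. Proposition 4 is an existence result, since its construction starts from an optimal history-dependent policy.

## Conclusion

Memory can reduce maximum regret by a polynomial factor even when the agent cannot learn anything about future parameters. We have shown that the exponent is exactly $1-2^{-D}$. We have also shown that minimax VI attains the best approximation factor available to backward induction. Our bounds leave a factor of $O(\sqrt{\log N})$ at intermediate depths. Closing this gap, and finding the constant at unbounded depth, remain open.

## References

Ahmed, A.; Varakantham, P.; Adulyasak, Y.; and Jaillet, P. 2013. Regret based robust solutions for uncertain Markov decision processes. In *NeurIPS*.

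Azar, Y.; Cohen, E.; Fiat, A.; Kaplan, H.; and Räcke, H. 2003. Optimal oblivious routing in polynomial time. In *STOC*.

Beukman, M.; et al. 2024. Refining minimax regret for unsupervised environment design. arXiv:2402.12284.

Christodoulou, G.; Koutsoupias, E.; and Kovács, A. 2010. Mechanism design for fractional scheduling on unrelated machines. *ACM Transactions on Algorithms* 6(2).

Derman, C.; and Strauch, R. E. 1966. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics* 37.

Eisenberg, E.; and Gale, D. 1959. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics* 30.

Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Hajiaghayi, M. T.; Kleinberg, R. D.; Räcke, H.; and Leighton, T. 2007. Oblivious routing on node-capacitated and directed graphs. *ACM Transactions on Algorithms* 3(4).

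Halpern, J. Y.; and Leung, S. 2015. Minimizing regret in dynamic decision problems. arXiv:1502.00152.

Iyengar, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30(2).

Lutz, S.; Vos, D.; Spaan, M. T. J.; and Lukina, A. 2026. Optimizing minimax regret in uncertain MDPs with small sets of policies. arXiv:2608.02509.

Nikishin, E. M. 1970. Resonance theorems and superlinear operators. *Russian Mathematical Surveys* 25(6).

Nilim, A.; and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53(5).

Petrik, M.; Chow, Y.; and Ghavamzadeh, M. 2016. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842.

Pisier, G. 1986. Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. *Mathematische Annalen* 276.

Rigter, M.; Lacerda, B.; and Hawes, N. 2021. Minimax regret optimisation for robust planning in uncertain Markov decision processes. In *AAAI*. Version with corrigendum: arXiv:2012.04626.

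Wu, F.; Demeulemeester, E.; and Matuschke, J. 2024. Robust deterministic policies for Markov decision processes under budgeted uncertainty. arXiv:2412.12879.

Xu, H.; and Mannor, S. 2009. Parametric regret in uncertain Markov decision processes. In *CDC*.

# Appendices

## A. Proof of Proposition 1

Fix $q$, and let $o$ be the option that $\hat\pi_n$ selects at $s$. By Eq. 1,

$$reg_q(s,\hat\pi_n)=\mathbb E_q^o\Big[\sum_{t<n}Q_q^{gap}(s_t,a_t)+reg_q(s_n,\hat\pi_n)\Big].$$

Backward induction on the graph gives $reg_q(s,\hat\pi_n)\le U_n(s)$, which is the first inequality.

Now let $o$ be the option that follows $\hat\pi_1$ for $n$ steps. Applying the one-step case of Eq. 3 repeatedly gives, for every $q$,

$$\mathbb E_q^o\Big[\sum_{t<n}Q_q^{gap}(s_t,a_t)+U_1(s_n)\Big]\le U_1(s).$$

Backward induction then gives $U_n\le U_1$. It remains to prove $U_1(s_0)\le NR(\sigma)$ for every policy $\sigma$.

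By the minimax theorem for matrix games, each non-goal state $s$ has a distribution $\lambda_s$ on $\xi$ such that

$$\mathbb E_{q\sim\lambda_s}\Big[Q_q^{gap}(s,a)+\sum_{s'}T_q(s,a,s')U_1(s')\Big]\ge U_1(s)\qquad\text{for all }a\in A(s).$$

Consider the ordinary MDP with costs $\tilde C(s,a)=\mathbb E_{q\sim\lambda_s}Q_q^{gap}(s,a)$ and transitions $\mathbb E_{q\sim\lambda_s}T_q(s,a,\cdot)$. By the last display, every policy has expected cost at least $U_1(s_0)$ in it. Let $\tilde P(z,a)$ be the probability that $\sigma$ visits $z$ and plays $a$ in this MDP. Then

$$U_1(s_0)\le\sum_{z\text{ a decision state}}\ \sum_a\tilde P(z,a)\tilde C(z,a).\tag{4}$$

Fix a decision state $z$. Draw $q_s\sim\lambda_s$ independently for all non-goal $s$. Form a sample $r$ that uses the parameters of $q_z$ at all states below $z$, and the parameters of $q_s$ at each other state $s$. Independence of the UMDP gives $r\in\xi$, and $Q_r^{gap}(z,a)=Q^{gap}_{q_z}(z,a)$.

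Before reaching $z$, a history visits distinct states, none of them below $z$. Its probability is a product of policy probabilities and one transition probability from each of these states. So the probability that $\sigma$ visits $z$ and plays $a$ in sample $r$ is independent of $q_z$ and has mean $\tilde P(z,a)$. Keeping only the terms at $z$ in Eq. 1 gives

$$R(\sigma)\ge\mathbb E\,reg_r(s_0,\sigma)\ge\sum_a\tilde P(z,a)\tilde C(z,a).$$

Summing over $z$ and using Eq. 4 proves the bound.

With deterministic options, the first two steps are unchanged. For each pair $(s,a)$, choose a sample $q_{s,a}$ attaining the maximum in Eq. 3 with $n=1$. Use its gap and transition at $(s,a)$ in the auxiliary MDP, so that Eq. 4 holds again. For each pair $(z,a)$, form the sample that uses $q_{z,a}$ below $z$, and $q_{s,a'}$ at every other pair $(s,a')$. It shows that $\tilde P(z,a)\tilde C(z,a)\le R(\sigma)$. Sum over these pairs. ∎

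## B. Proof of Proposition 2

All our lower bounds use a gadget that produces $K\ge2$ mutually exclusive scenarios from independent uncertainties. It has no decision states.

- The state $v_0$ is a goal. The state $v_K$ moves to $v_0$ at cost $K+1$. All other costs are zero.
- For $0<i<K$, the state $v_i$ moves either to $v_{i-1}$ or to $v_K$, as chosen by the sample.
- The *neutral exit* $x_0$ moves uniformly to $v_0,\dots,v_K$.
- For $1\le i\le K$, the *exit* $x_i$ has the same distribution as $x_0$, except that the mass on $v_{i-1}$ is moved to $v_i$.

The *label* $\ell(q)$ is the least $i\in\{1,\dots,K-1\}$ for which $v_i$ moves to $v_K$. It is $K$ if there is no such $i$. Every label in $\{1,\dots,K\}$ occurs, and can be combined with any parameters outside the gadget.

**Lemma 1.** *Suppose that costs outside the gadget are zero, and that every trajectory from $s_0$ enters the gadget through one of $x_0,\dots,x_K$. Suppose also that in each sample $q$ some policy surely avoids $x_{\ell(q)}$. Then for every policy $\pi$,*

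$$reg_q(s_0,\pi)=\Pr\nolimits_q^\pi(\text{visit }x_{\ell(q)}).$$

*Proof.* We have $V_q^*(v_i)=(K+1)\mathbf 1[i\ge\ell(q)]$. Hence $V_q^*(x_i)-V_q^*(x_0)=\mathbf 1[i=\ell(q)]$, and

$$V_q(s_0,\pi)=V_q^*(x_0)+\Pr\nolimits_q^\pi(\text{visit }x_{\ell(q)}).$$

The minimum over $\pi$ is $V_q^*(x_0)$. ∎

To prove the proposition, fix $b\ge2$ and let $K=Nb^3+1$. For each $b$-element set $B$ of labels, define a decision state $s_B$ with one action for each $i\in B$, leading to $x_i$. The part below $s_B$ is now fixed, so the rule's distribution at $s_B$ is determined. Choose $i(B)\in B$ to which it gives probability at least $1/b$.

Some label $i$ equals $i(B)$ for at least $\frac1K\binom Kb=\frac1b\binom{K-1}{b-1}$ sets $B$. From these we greedily select $N$ sets that pairwise intersect exactly in $\{i\}$. While fewer than $N$ have been selected, they cover fewer than $Nb$ labels other than $i$. The number of $b$-element sets containing $i$ and one of these labels is less than

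$$Nb\binom{K-2}{b-2}=\frac{Nb(b-1)}{K-1}\binom{K-1}{b-1}<\frac1b\binom{K-1}{b-1}.$$

So the selection can always continue.

Keep only the $N$ selected decision states, and let $s_0$ move uniformly to them. Lemma 1 applies because $b\ge2$. Under label $i$, the rule has regret at least $1/b$. The stationary policy that plays uniformly on $B\setminus\{i\}$ at $s_B$ has maximum regret $1/(N(b-1))$. The ratio is at least $N(1-1/b)$, which exceeds $N-\varepsilon$ for large $b$. Also $R^{st}>0$, since every policy visits a labelled exit.

For $\hat\pi_n$, add $n-1$ deterministic zero-cost steps at the start, so that a new option begins at $s_B$. There, Eq. 3 minimises the largest action probability. Its solution is uniform on $B$, and the same calculation applies. ∎

## C. Proof of Proposition 3

**Parameters.** Let $J=\lfloor\log_2N\rfloor$ and $d=\min(D,J)$. Set $\rho_0=1$ and $\epsilon_0=1/N$. For $j=1,\dots,d$, set

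$$m_j=2^{J-d+j-1},\qquad\rho_j=\tfrac12\sqrt{m_j\rho_{j-1}},\qquad\alpha_j=\frac{2\rho_j}{m_j},\qquad\epsilon_j=\alpha_j\epsilon_{j-1},\qquad\beta_j=m_j\epsilon_j.$$

Then $\sum_jm_j<N$. By induction $\rho_{j-1}\le m_j$. Hence $\alpha_j=\sqrt{\rho_{j-1}/m_j}\le1$ and $\beta_j\le m_j/N\le1$. The definitions also give

$$\tfrac12\alpha_j\beta_j=\rho_j\epsilon_j=\tfrac12\rho_{j-1}\epsilon_{j-1}.\tag{5}$$

**Construction.** Level $j$ has an entry state $e_j$, marker states $u_{j,0},\dots,u_{j,m_j}$, and decision states $s_{j,1},\dots,s_{j,m_j}$. We use the gadget of Appendix B, with one label for each decision state and one further label $*$. The initial state is $e_d$. All new costs are zero, and any probability not assigned below goes to $x_0$.

- The state $e_0$ moves to $x_*$ with probability $\epsilon_0$.
- For $j\ge1$, the state $e_j$ moves to one of the markers of level $j$, as chosen by the sample.
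- The marker $u_{j,0}$ moves uniformly to the decision states of level $j$.
- For $i\ge1$, the marker $u_{j,i}$ moves to $s_{j,i}$ with probability $\alpha_j$.
- At $s_{j,i}$, the action *pass* moves to $e_{j-1}$. The action *leave* moves to the exit labelled by $s_{j,i}$ with probability $\beta_j$.

There are $O(N)$ states, and the depth is $d$. Always leaving avoids $x_*$. Passing at a decision state avoids its exit. So Lemma 1 applies.

**A policy with memory.** Let $\sigma$ leave at level $j$ if the previous state was $u_{j,0}$, and pass otherwise. We claim that from $e_j$, in any sample, it visits each labelled exit with probability at most $\epsilon_j$. This holds for $j=0$. If $e_j$ moves to $u_{j,0}$, the probability is at most $\beta_j/m_j=\epsilon_j$. Otherwise, by induction, it is at most $\alpha_j\epsilon_{j-1}=\epsilon_j$. The first case attains the bound, so $R(\sigma)=\epsilon_d$.

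**Stationary policies.** Fix a stationary $\pi$. Let $P_j$ be the maximum over $q$ of the probability of visiting $x_{\ell(q)}$ from $e_j$. We claim that $P_j\ge\rho_j\epsilon_j$. This holds for $j=0$. For $j\ge1$ there are two cases.

- Some $s_{j,i}$ leaves with probability at least $1/2$. Choosing the marker $u_{j,i}$ and the label of $s_{j,i}$ gives $P_j\ge\alpha_j\beta_j/2$.
- Every decision state of level $j$ passes with probability at least $1/2$. Take a sample attaining $P_{j-1}$, and change it so that $e_j$ moves to $u_{j,0}$. This gives $P_j\ge P_{j-1}/2$.

In both cases Eq. 5 proves the claim. Thus $R^{st}\ge\rho_dR(\sigma)$. Unrolling the recursion for $\rho_j$ gives

$$\log_2\rho_d=\sum_{i=1}^d2^{-i}(J-i-2)=J-4+2^{-d}(d+4-J).$$

Whether $d=D$ or $d=J$, this is at least $J(1-2^{-D})-4$. Since $2^J>N/2$, we obtain $\rho_d\ge N^{1-2^{-D}}/32$.

**Options.** All paths from the initial state to the decision states of a given level have the same length. Insert fewer than $n$ deterministic zero-cost steps before each of $e_1,\dots,e_d$, so that these lengths become multiples of $n$. An $n$-step option policy then starts a new option at every decision state. Its action distribution there depends only on that state, so the bound for stationary policies applies. ∎

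## D. Proof of Proposition 4

Since $\hat\pi_1$ is stationary, Proposition 1 gives $\Gamma(N,D)\le N$. It also handles any UMDP with $R^*=0$. Otherwise, scale the costs so that $R^*=1$, and fix a policy $\sigma$ with $R(\sigma)=1$.

The *rank* of a state is the largest number of decision states on a path starting there. Let $S_j$ be the set of states of rank at most $j$. Let $Z_j$ be the set of decision states in $S_j$, and let $L_j=Z_j\setminus Z_{j-1}$. Note that $Z_0$ is empty, and that every successor of a state in $L_j\cup S_{j-1}$ lies in $S_{j-1}$.

For $s\in Z_j$, let $\mu_j^q(s)$ be the probability, under $\sigma$ and $q$, that $s$ is the first state of $Z_j$ visited. For nonnegative vectors $w$ and $g$, write $\|g\|_{w,k}=(\sum_sw(s)g(s)^k)^{1/k}$. Unweighted norms are written $\|\cdot\|_k$.

**Induction hypothesis.** For $j=1,\dots,D$, we construct a stationary policy $\pi$ on $S_j$, weights $w_j\ge0$ on $Z_j$, and a number $\kappa_j$. For all $q\in\xi$ and all $g\ge0$ on $Z_j$, they will satisfy

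$$\|reg_q(\cdot,\pi)\|_{w_j,2^j}\le1,\tag{6}$$

$$\sum_{s\in Z_j}\mu_j^q(s)g(s)\le\kappa_j\|g\|_{w_j,2^j}.\tag{7}$$

Before the first decision state, all policies agree and no gap is incurred. So the case $j=D$ gives

$$reg_q(s_0,\pi)=\sum_{s\in Z_D}\mu_D^q(s)\,reg_q(s,\pi)\le\kappa_D.\tag{8}$$

Fix $j$, and assume the hypothesis for $j-1$ if $j\ge2$. Put $k=2^{j-1}$, and define $p$ by $1/p+1/k=1$, so $p=\infty$ when $j=1$.

For each $q$, extend $\pi$ from $S_{j-1}$ to a stationary policy $\pi^q$ on $S_j$ as follows. At $s\in L_j$, it plays the action distribution of $\sigma$ conditional on visiting $s$ in sample $q$. The choice is arbitrary if that event has probability zero. For $q,r\in\xi$ and $s\in Z_j$, define

$$h_r^q(s)=\mu_j^q(s)\,reg_r(s,\pi^q).$$

Thus $q$ determines how the agent arrives, and $r$ determines its regret afterwards.

### Step 1: Combining samples

This is the only step of the induction that uses independence.

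**Lemma 2.** *Fix $q$. If $j=1$, then $\|h_r^q\|_1\le1$ for all $r$. If $j\ge2$, then for all nonnegative vectors $t=(t_r)_{r\in\xi}$,*

$$\sum_{s\in Z_j}\max_rt_rh_r^q(s)\le\big(\kappa_{j-1}+N^{1/p}\big)\|t\|_k.$$

*Proof.* Let $X=L_j\cup S_{j-1}$. Let $\theta$ be the distribution of the first state of $X$ visited under $\sigma$ and $q$. This distribution, and that of the action taken there, depend only on the parameters outside $X$. A state of $L_j$ can be visited only as the first state of $X$. Hence $\theta=\mu_j^q$ on $L_j$.

Using Eq. 2, split $h_r^q=h'_r+h''_r$, where

$$h'_r(s)=\theta(s)\sum_a\pi^q(s,a)Q_r^{gap}(s,a)\ \text{ on }L_j,\qquad h'_r=0\ \text{ on }Z_{j-1}.$$

Consider the sample that agrees with $q$ outside $X$ and with $r$ on $X$. Since $X$ is closed under successors, its gaps on $L_j$ are those of $r$. Applying Eq. 1 to $\sigma$ in this sample gives $\|h'_r\|_1\le R(\sigma)=1$. For $j=1$ we have $h''_r=0$, which proves the first claim.

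Let $j\ge2$. For each $s$, choose one $r$ maximising $t_rh'_r(s)$. At most $N$ distinct samples are chosen, and each contributes at most $t_r$ in total. By Hölder's inequality,

$$\sum_s\max_rt_rh'_r(s)\le N^{1/p}\|t\|_k.\tag{9}$$

For the remaining part, define $g(s)=\max_rt_r\,reg_r(s,\pi)$ on $Z_{j-1}$. By Eq. 6 for $j-1$,

$$\|g\|_{w_{j-1},k}^k\le\sum_rt_r^k\,\|reg_r(\cdot,\pi)\|_{w_{j-1},k}^k\le\|t\|_k^k.\tag{10}$$

Extend $g$ to $X$ by backward induction. Set $g=0$ at goals. At every other $v\in X\setminus Z_{j-1}$, set

$$g(v)=\max_r\sum_a\pi^q(v,a)\sum_{v'}T_r(v,a,v')g(v').\tag{11}$$

Gaps vanish at non-decision states, so backward induction gives $t_r\,reg_r(v,\pi)\le g(v)$ on $S_{j-1}$. Consequently $t_rh''_r(s)\le\mu_j^q(s)g(s)$ on $Z_j$.

Between entering $X$ and reaching $Z_j$ or a goal, the agent visits only non-decision states. By Eq. 11, the expectation of $g$ does not increase during these steps. Therefore

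$$\sum_{s\in Z_j}\max_rt_rh''_r(s)\le\sum_{s\in Z_j}\mu_j^q(s)g(s)\le\sum_{v\in X}\theta(v)g(v).\tag{12}$$

Let $q'$ use maximising parameters at each state covered by Eq. 11, and agree with $q$ elsewhere. Independence gives $q'\in\xi$. Under $\sigma$ and $q'$, the first state of $X$ still has distribution $\theta$. If it lies in $L_j$, the action there still has distribution $\pi^q$. No further decision occurs before $Z_{j-1}$ or a goal is reached, and each of these steps preserves the expectation of $g$. Hence

$$\sum_{v\in X}\theta(v)g(v)=\sum_{s\in Z_{j-1}}\mu_{j-1}^{q'}(s)g(s)\le\kappa_{j-1}\|t\|_k,$$

by Eq. 7 for $j-1$ and Eq. 10. Together with Eqs. 9 and 12, this proves the lemma. ∎

### Step 2: One scale for all continuations

The next lemma is a finite form of Nikishin's theorem, proved by an extremal argument in the manner of Pisier (1986). Put $\Lambda=e^2(1+\ln(N^2+N))$.

**Lemma 3.** *Let $k\ge2$, $1/p+1/k=1$ and $\gamma>0$. Let $(h_r)$ be a finite family of nonnegative vectors on a set $Z$ with $|Z|\le N$. Suppose that $\sum_s\max_rt_rh_r(s)\le\gamma\|t\|_k$ for all $t\ge0$. Then there is a positive vector $\phi$ on $Z$ with*

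$$\|h_r/\phi\|_{2k}\le1\ \text{ for all }r,\qquad\|\phi\|_p\le(1+1/N)\Lambda^{1/(2k)}\gamma.$$

*Proof.* By scaling, assume $\gamma=1$. Let $t\ge0$ maximise

$$F(t)=\sum_s\max_rt_rh_r(s)-\|t\|_k^k/k.$$

A maximiser exists because $F(t)\le\|t\|_k-\|t\|_k^k/k$. Put $\nu_0(s)=\max_rt_rh_r(s)$. Optimality under rescaling of $t$ gives $\|\nu_0\|_1=\|t\|_k^k$. The hypothesis gives $\|\nu_0\|_1\le\|t\|_k$. Hence $\|\nu_0\|_1\le1$. Let $\nu=\nu_0+N^{-2}$, so that $\|\nu\|_1\le1+1/N$.

Fix $r$, a set $B\subseteq Z$, and $\tau\ge0$. Write $h_r(B)$ and $\nu(B)$ for sums over $B$. Replacing $t_r$ by $\max(t_r,\tau)$ raises the first term of $F$ by at least $\tau h_r(B)-\nu(B)$. It raises the subtracted term by at most $\tau^k/k$. By optimality, $\tau h_r(B)-\nu(B)\le\tau^k/k$. Taking $\tau=h_r(B)^{p-1}$ gives

$$h_r(B)^p\le p\,\nu(B).\tag{13}$$

Number the elements of $Z$ so that $f_i=h_r(i)/\nu(i)$ is nonincreasing. Let $M_i=\nu(1)+\dots+\nu(i)$. Eq. 13 for $B=\{1,\dots,i\}$ gives $f_iM_i\le(pM_i)^{1/p}$. Since $k/p=k-1$ and $p^{k-1}\le e$, we have $f_i^k\le e/M_i$. Thus

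$$\Big(\frac{h_r(i)}{\nu(i)^{1/p}}\Big)^{2k}=\big(f_i^k\nu(i)\big)^2\le e^2\Big(\frac{\nu(i)}{M_i}\Big)^2\le e^2\,\frac{\nu(i)}{M_i}.$$

For $i\ge2$ we have $\nu(i)/M_i\le\ln(M_i/M_{i-1})$. Also $M_{|Z|}/M_1\le N^2+N$. Summing gives $\|h_r/\nu^{1/p}\|_{2k}^{2k}\le\Lambda$. Take $\phi=\Lambda^{1/(2k)}\nu^{1/p}$, which does not depend on $r$. ∎

Define

$$\gamma_1=1,\qquad\gamma_j=(1+1/N)\Lambda^{1/(2k)}\big(\kappa_{j-1}+N^{1/p}\big)\quad(j\ge2).$$

For each $q$, we now have a positive vector $\phi^q$ on $Z_j$ with

$$\|h_r^q/\phi^q\|_{2k}\le1\ \text{ for all }r,\qquad\|\phi^q\|_p\le\gamma_j.\tag{14}$$

For $j\ge2$ this follows from Lemmas 2 and 3. For $j=1$, take $\phi^q\equiv1$ and use $\|h_r^q\|_2\le\|h_r^q\|_1\le1$.

### Step 3: Averaging the policies

Let $y^q(s)=(\mu_j^q(s)/\phi^q(s))^{2k}$. Let $Z'\subseteq Z_j$ be the set of states at which some $y^q$ is positive. Choose a distribution $\lambda$ on $\xi$ to maximise $\prod_{s\in Z'}w_j(s)$, where $w_j=\sum_q\lambda_qy^q$. Then $w_j$ is positive on $Z'$. Outside $Z'$, both $w_j$ and every $\mu_j^q$ vanish.

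Moving $\lambda$ towards the point mass at $q$ cannot increase the logarithm of the product. Differentiating gives

$$\sum_{s\in Z'}\frac{y^q(s)}{w_j(s)}\le|Z'|\le N\qquad\text{for all }q.\tag{15}$$

Extend $\pi$ to $S_j$ by setting

$$\pi(s,\cdot)=\sum_q\frac{\lambda_qy^q(s)}{w_j(s)}\,\pi^q(s,\cdot)\qquad\text{for }s\in L_j\cap Z',$$

and arbitrarily on the rest of $L_j$.

All the policies $\pi^q$ agree with $\pi$ on $S_{j-1}$, and Eq. 2 is affine in the action distribution at $s$. So for every $s\in Z'$, the value $reg_r(s,\pi)$ is the average of the values $reg_r(s,\pi^q)$ with weights $\lambda_qy^q(s)/w_j(s)$. Jensen's inequality and Eq. 14 give

$$\sum_sw_j(s)\,reg_r(s,\pi)^{2k}\le\sum_q\lambda_q\sum_sy^q(s)\,reg_r(s,\pi^q)^{2k}=\sum_q\lambda_q\|h_r^q/\phi^q\|_{2k}^{2k}\le1.$$

This is Eq. 6, since $2k=2^j$.

For Eq. 7, apply Hölder's inequality with exponents $p$, $2k$ and $2k$, followed by Eqs. 14 and 15:

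$$\sum_s\mu_j^q(s)g(s)=\sum_{s\in Z'}\phi^q(s)\Big(\frac{y^q(s)}{w_j(s)}\Big)^{\frac1{2k}}w_j(s)^{\frac1{2k}}g(s)\le\gamma_jN^{\frac1{2k}}\|g\|_{w_j,2k}.$$

This completes the induction, with $\kappa_j=N^{2^{-j}}\gamma_j$.

### Step 4: Solving the recursion

We have $\kappa_1=\sqrt N$, so Eq. 8 proves $\Gamma(N,1)\le\sqrt N$.

If $2^D\ge\log_2N$, then $N\le2N^{1-2^{-D}}$, and the bound $\Gamma(N,D)\le N$ suffices. So assume $D<\log_2\log_2N$. Put $\bar\kappa_j=\kappa_j/N^{1-2^{-j}}$. Since $1/p=1-2^{1-j}$ at step $j$,

$$\bar\kappa_1=1,\qquad\bar\kappa_j=c_j(\bar\kappa_{j-1}+1),\qquad\text{where }c_j=(1+1/N)\Lambda^{2^{-j}}.$$

As $D\le N$, we have $\prod_{j=i}^Dc_j\le e\Lambda^{2^{1-i}}$. Therefore

$$\bar\kappa_D=\prod_{j=2}^Dc_j+\sum_{i=2}^D\prod_{j=i}^Dc_j\le e\big(2\Lambda^{1/2}+D\Lambda^{1/4}\big).$$

Because $\Lambda=O(\log N)$ and $D<\log_2\log_2N$, this is $O(\sqrt{\log N})$ with an absolute constant. Eq. 8 completes the proof. ∎

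## E. Proof of Proposition 5

The upper bound is part of Proposition 4. For the lower bound, let $b$ be prime and $N=b^2+b+1$. The projective plane of order $b$ has $N$ points and $N$ lines. Each line has $b+1$ points, each point lies on $b+1$ lines, and any two points lie on exactly one line.

Use the points as labels in the gadget of Appendix B. For each line $B$, include the decision state $s_B$ defined there. For each point $i$, include a marker that moves uniformly to the states $s_B$ with $i\in B$. The initial state moves to a marker chosen by the sample. The depth is one, and Lemma 1 applies.

For a stationary policy, $\sum_i\sum_{B\ni i}\pi(s_B,i)=N$. So the inner sum is at least 1 for some point $i$. The sample with marker $i$ and label $i$ then gives regret at least $1/(b+1)$.

Now consider a policy that remembers the marker $i$. At $s_B$, it plays $i$ with probability $1/N$, and each of the other $b$ points with probability $(b+1)/N$. These probabilities sum to one. Every labelled exit is then visited with probability exactly $1/N$. Hence

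$$\Gamma(N,1)\ge\frac N{b+1}>b>\sqrt N-1.$$

The result for all $N$ follows because $\Gamma(N,1)$ is nondecreasing in $N$, and the ratio of consecutive primes tends to one. ∎
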